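# Streaming Fairness Layers at Batch Size One Without Loss of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness layer enforces group constraints by coupling the predictions in a batch, and its accuracy deteriorates when batches are small. We show that on i.i.d. streams this loss can be removed. Every layer that enforces $k$ additive constraints on batches of size $b$, convex or not, can be converted into a rule that answers each input on arrival. The conversion calls the layer twice per prediction and needs no labels, loss function or knowledge of the input distribution. Each individual's prediction has the distribution it would have in a batch of size $b$, up to total variation $\delta$. The accumulated constraint violation over $T$ predictions is $O(\sqrt b\log(kT/\delta))$, and we prove a lower bound of order $\sqrt{b\log T}$. We also give a formula that determines, up to a logarithm for fixed $k$, the smallest violation with which any prescribed predictor can be deployed. It implies that seeing the whole stream in advance is worth a factor $\tilde\Theta(\sqrt k)$ in violation in the worst case.

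## 1. Introduction

### 1.1. Motivation

Troxell, Roemer and Montúfar (2026) end a neural network with a layer that projects each batch of predictions onto a fairness constraint set. The layer needs large batches. In their FairFace ablation, the accuracy of a ResNet-18 falls from 0.769 at inference batch size 256 to at most 0.594 at size 14. Many deployed systems must answer one request at a time.

For small batches they propose a primal-dual algorithm, whose analysis bounds the average per-batch gap by $\epsilon+O(T^{-1/4})$. It gives no accuracy guarantee, and the gap is undefined for a batch of one. We ask whether a stream can have both the fairness and the accuracy of a large batch.

### 1.2. Background

**Fairness on Streams.** Dual methods optimize a specified loss under long-run constraints (Neely, 2010; Balseiro et al., 2023). Their general guarantees trade an accumulated violation $O(V)$ against an excess loss $O(1/V)$ per prediction. Better trade-offs are known under curvature assumptions (Berry & Gallager, 2002). Fairness shields keep a running parity statistic in range by overriding binary decisions (Cano et al., 2025; 2026).

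**Batch-to-Online Conversion.** Dong and Yoshida (2023) obtain approximate regret bounds from offline algorithms of low sensitivity. Kesselheim et al. (2026) obtain competitive ratios by following the posterior of the offline optimum. Faw et al. (2026) decide each request within a sampled history. We also place each input among sampled companions. With fresh companions, however, the violation is a random walk and grows like $\sqrt T$.

**Online Discrepancy.** The self-balancing walk of Alweiss et al. (2021) signs incoming vectors so that their sum stays logarithmically small. See also Bansal et al. (2021), Kulkarni et al. (2024) and Aden-Ali (2026). We borrow its linear feedback rule and its moment generating function argument. Such walks cancel the fluctuations due to their own random choices. Here we must also cancel those due to who happens to arrive.

### 1.3. Goals for Streaming Deployment

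We seek a conversion with three properties:

- **(G1) Fairness on every window.** The accumulated violation grows at most logarithmically with time.
- **(G2) Unchanged predictions.** Each individual faces the same distribution of outcomes as under the batch layer.
- **(G3) Black-box operation.** No convexity, smoothness or knowledge of the input distribution is required.

We know of no earlier method that achieves (G1) and (G2) together for general layers.

### 1.4. Contributions

1. We give a conversion that achieves (G1)–(G3) (Theorem 3.2).
2. We characterize the violation with which an arbitrary predictor can be deployed (Theorem 4.1). As a consequence, streaming rules can reproduce rules that see the future (Corollary 4.2).
3. We show that the conversion is optimal up to a factor $\sqrt{\log T}$, and that the factor $\sqrt k$ paid for not seeing the future is necessary up to logarithms (Section 5).

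## 2. Fairness Layers and Streams

Inputs $x_1,\dots,x_T\in\mathcal X$ are i.i.d. with law $P$, and predictions lie in $\mathcal Y$. Both spaces are standard Borel. Unmarked norms are Euclidean.

A fairness criterion consists of a statistic $\phi:\mathcal X\times\mathcal Y\to\mathbb R^k$ with $\|\phi\|\le1$ and a closed convex subset $\mathcal C$ of the unit ball. A **fairness layer** of batch size $b\ge2$ is any measurable, possibly randomized, map $g:\mathcal X^b\to\mathcal Y^b$ whose outputs always satisfy
$$c:=\frac1b\sum_{i=1}^b\phi(x_i,y_i)\in\mathcal C. \tag{1}$$
The trained network is part of $g$. We shuffle each batch before applying $g$, so positions are interchangeable.

After scaling $\phi$, this covers moment constraints in the style of Agarwal et al. (2018), for possibly overlapping groups $U\subseteq\mathcal X$. Two examples are:

1. **Mean parity.** Use the coordinates $\mathbf 1\{x\in U\}\,(\pm(y-\mu)-\epsilon/2)$ and require nonpositive averages. Every group mean is then within $\epsilon/2$ of a chosen level $\mu$. These constraints are affine, so they define a projection layer of the kind studied by Troxell et al.
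2. **Parity of hard decisions.** Use the coordinates $(\mathbf 1\{x\in U\}-p_U)\,\mathbf 1\{y\ge a\}$, for nominal shares $p_U$ and thresholds $a$. The feasible set of scores is in general nonconvex.

A **streaming rule** releases $y_t$ before seeing $x_{t+1}$. Its outputs are **$L$-fair** if there are $c_1,\dots,c_T\in\mathcal C$ with
$$\max_{t\le T}\Big\|\sum_{s\le t}\big(\phi(x_s,y_s)-c_s\big)\Big\|_\infty\le L .$$
By convexity, the average of $\phi$ over every window of $n$ consecutive predictions is then within $2L/n$ of $\mathcal C$ in $\ell_\infty$.

A **neutral prediction** is a map $y^\circ$ with $\phi(x,y^\circ(x))\in\mathcal C$ for all $x$. In the first example, $y^\circ=\mu$ is neutral. In the second, a score below all thresholds is neutral if $0\in\mathcal C$.

Finally, $Q_g(\cdot\mid x)$ denotes the law of the prediction that $g$ gives to $x$ in a batch with $b-1$ independent draws from $P$. Throughout, $\delta\in(0,1)$, $\Lambda=\log(2kT/\delta)$, and $\operatorname{clip}$ denotes truncation to $[-\frac12,\frac12]$.

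## 3. Algorithm and Guarantee

Call $v_i=\phi(x_i,y_i)-c$ the **contribution** of member $i$ of a batch. Then $\|v_i\|\le2$ and $\sum_iv_i=0$. For an i.i.d. batch, set
$$m(x)=\mathbb E[v_1\mid x_1=x],\qquad w_i=v_i-m(x_i),\qquad \Sigma=\mathbb E[w_1w_1^\top].$$
Choosing among companions gives control over $w_i$ but not over $m(x_i)$. The following lemma shows that an input cancels its own term $m(x_i)$ when it later serves as a companion.

**Lemma 3.1 (Decomposition of Contributions).** *We have $\mathbb E\,m(x_1)=0$ and*
$$v_i=m(x_i)-\frac1{b-1}\sum_{l\ne i}m(x_l)+r_i,$$
*where $\sum_ir_i=0$, $\|r_i\|\le6$ and $\mathbb E[r_ir_i^\top]\preceq\Sigma$.*

We therefore draw companions from the recent past, so that the $m$-terms telescope. What remains has covariance controlled by $\Sigma$ and can be balanced by choosing between two candidates.

> **Algorithm 1: Streaming Inference for a Fairness Layer**
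>
> **Input:** layer $g$, step size $\eta$, and a warm-up block $0$ of $2b$ independent unlabeled draws from $P$.
>
> **Initialize:** $S_{-1}=S_0=0$.
>
> Divide the stream into blocks $j=1,2,\dots$ of length $2b$. When $x_t$ arrives in block $j$:
>
> 1. Draw two disjoint sets of $b-1$ members of block $j-1$, uniformly at random.
> 2. Run $g$ independently on $x_t$ together with each set. Let $y,y'$ be the two predictions for $x_t$, and $v,v'$ their contributions.
> 3. Set $\tau_t=b^{-1/2}\operatorname{clip}\big(\eta\sqrt b\,\langle S_{j-2},v-v'\rangle\big)$.
> 4. Release $y$ with probability $\frac12-\tau_t$, and $y'$ otherwise.
>
> At the end of block $j$, let $S_j$ be $S_{j-1}$ plus the contributions released in that block.

The feedback uses $S_{j-2}$ because this vector is independent of the current input and its companions.

**Theorem 3.2 (Lossless Streaming).** *There are absolute constants $C_0,C$ such that the following holds. For any fairness layer $g$ with $2\le b\le T$ and any $P$, run Algorithm 1 with $\eta=1/(C_0b\Lambda)$, and put $L=C\sqrt b\,\Lambda$.*

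1. ***Fairness.*** *With probability at least $1-\delta$, the outputs are $L$-fair.*
2. ***Unchanged predictions.*** *For every $t\le T$ and every $x$, the law of $y_t$ given $x_t=x$ is within total variation $\delta$ of $Q_g(\cdot\mid x)$.*
3. ***Deterministic guarantee.*** *Suppose a neutral prediction exists, and switch to it permanently once the running sum of released contributions exceeds $L$ in $\ell_\infty$. Then the outputs are $(L+2)$-fair on every input sequence, and part 2 still holds for i.i.d. inputs.*

The proof is in Appendix A.3. Part 2 applies to all losses at once. With i.i.d. input–label pairs and $\delta=1/T$, the expected *total* loss over the stream is within $1$ of $T$ times the batch layer's risk, for every loss with values in $[0,1]$. The risk targeted by end-to-end training at batch size $b$ is therefore the risk obtained at batch size one.

For mean parity with a fixed number of groups, take any window containing at least $n$ members of each group. Its realized group means differ by at most $\epsilon+O(\sqrt b\,\Lambda/n)$. The choice $\epsilon=0$ is allowed.

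## 4. Properties of Deployable Predictors

Now let $Q(\cdot\mid x)$ be any randomized predictor. For $x\sim P$ and $y\sim Q(\cdot\mid x)$, write
$$v=\phi(x,y)-\mathbb E\phi,\qquad w=\phi(x,y)-\mathbb E[\phi\mid x].$$
Define $\mathsf D_T(Q)$ as the least $D\ge1$ such that
$$\mathbb E[v^\top Wv]\le D\,\mathbb E\|Ww\|+\frac{D^2}{T}\operatorname{tr}W\qquad\text{for all }W\succeq0. \tag{2}$$
This condition involves a single individual. Since $\mathbb E\|v\|^2\le1$, we always have $\mathsf D_T(Q)\le\sqrt T$.

A rule **realizes $Q$ with error $\delta$** if, for $J$ uniform on $\{1,\dots,T\}$, the law of $(x_J,y_J)$ is within total variation $\delta$ of that of $(x,y)$. In this section, $v_t=\phi(x_t,y_t)-\mathbb E\phi$.

**Theorem 4.1 (Smallest Attainable Violation).**

1. *Let $D\ge1$ and $\delta\le1/T$. Suppose a rule, even one that sees all inputs in advance, realizes $Q$ with error $\delta$ and satisfies $\max_t\|\sum_{s\le t}v_s\|\le D$ with probability at least $1-\delta$. Then $\mathsf D_T(Q)\le14D$.*
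2. *For every $\delta$, there is a streaming rule, depending on $P$ and $Q$, with $\max_t\|\sum_{s\le t}v_s\|_\infty=O(\mathsf D_T(Q)\Lambda)$ with probability at least $1-\delta$. For all $t$ and $x$, its law given $x_t=x$ is within $\delta$ of $Q(\cdot\mid x)$.*

For fixed $k$ and $\delta=1/T$, the two parts match up to $O(\log T)$. For one constraint,
$$\mathsf D_T(Q)\asymp 1+\min\Big\{\frac{\operatorname{Var}\phi}{\mathbb E|w|},\ \sqrt{T\operatorname{Var}\phi}\Big\}.$$
Thus the attainable violation is governed by how much an individual's outcome is allowed to vary. A deterministic predictor has $w=0$ and cannot improve on sampling noise.

**Corollary 4.2 (Value of Seeing the Future).** *Let $D\ge1$. Suppose a rule that sees all inputs always produces $y_t$ and $c_t\in\mathcal C$ with $\max_t\|\sum_{s\le t}(\phi(x_s,y_s)-c_s)\|\le D$. Then some streaming rule reproduces its law of $(x_J,y_J)$ within $\delta$ and is $O(D\Lambda)$-fair with probability at least $1-\delta$. If a neutral prediction exists, this fairness bound can be made to hold on every sequence.*

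In particular, for $L\ge k^{-1/2}$, any always $L$-fair offline rule is matched by an $O(\sqrt k\,L\log(kT))$-fair streaming rule, up to an additive $1$ in expected total loss.

## 5. Lower Bounds

### 5.1. Dependence on the Batch Size

Let $x$ be uniform on $\{\pm\frac12\}$, $\mathcal Y=[-1,1]$, $\phi(x,y)=y$ and $\mathcal C=\{0\}$. The Euclidean projection layer is $y_i=x_i-\bar x$.

**Theorem 5.1.** *Let $T\ge2$ and $4096\log T\le b\le\sqrt T$. Suppose a streaming rule is always $L$-fair and satisfies part 2 of Theorem 3.2 for this layer with $\delta=1/T$. Then $L\ge\sqrt{b\log T}/128$.*

### 5.2. Dependence on the Number of Constraints

**Theorem 5.2.** *For all large $k$, there is an accept/reject problem with $k$ binary attributes such that the following holds for every multiple $T\ge k^4$ of $k^2$, with $L=k^{-1/2}$ and an absolute constant $c_0>0$.*

1. *An offline rule is always $L$-fair and accepts at least $T/(3k^2)$ inputs in expectation.*
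2. *Every streaming rule that is always $c_0\sqrt{k/\log k}\,L$-fair accepts at most $2Tk^{-5/2}$ inputs in expectation.*

## 6. Conclusion

On i.i.d. data, a fairness layer does not need its batch to arrive at once. Companions from the recent past and a choice between two candidates preserve both its predictions and its fairness.

Three questions remain open. The first is the factor $\sqrt{\log T}$ between Theorems 3.2 and 5.1. The second is accuracy under distribution shift, where only the deterministic fairness guarantee survives. The third concerns constraints not of the additive form (1). These include differences of within-batch group means with no common level, which need not survive pooling unless batches are stratified (compare Lemma 3.1 of Troxell et al.). We have not optimized constants or run experiments.

## Impact Statement

These results allow group constraints to be audited on every window without delaying decisions. The guarantee requires that identical individuals can receive different outcomes, and Theorem 4.1 quantifies this requirement. Under distribution shift, the neutral fallback may give uninformative predictions, so its activation should be monitored.

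## References

- Aden-Ali, I. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018.
- Alweiss, R., Liu, Y. P., and Sawhney, M. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- Balseiro, S., Lu, H., and Mirrokni, V. The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*, 2023.
- Bansal, N., Jiang, H., Meka, R., Singla, S., and Sinha, M. Online discrepancy minimization for stochastic arrivals. *SODA*, 2021.
- Berry, R. and Gallager, R. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.
- Cano, F., Henzinger, T., Könighofer, B., Kueffner, K., and Mallik, K. Fairness shields: safeguarding against biased decision makers. *AAAI*, 2025.
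- Cano, F., Henzinger, T., and Kueffner, K. Energy shields for fairness. *FAccT*, 2026.
- Dong, J. and Yoshida, Y. A batch-to-online transformation under random-order model. arXiv:2306.07163, 2023.
- Faw, M., Singla, S., and Wang, Y. Online allocation using few samples. arXiv:2609.17343, 2026.
- Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- Kesselheim, T., Molinaro, M., Patton, K., and Singla, S. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
- Kulkarni, J., Reis, V., and Rothvoss, T. Optimal online discrepancy minimization. *STOC*, 2024.
- Neely, M. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- Troxell, D., Roemer, N., and Montúfar, G. Differentiable optimization layers for guaranteed fairness in deep learning. *ICML*, 2026. arXiv:2605.17118.

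## A. Proofs

### A.1. Proof of Lemma 3.1

This is the first-order decomposition of Hoeffding (1948). Symmetry and $\sum_iv_i=0$ give $\mathbb Ev_1=0$. Conditioning the same identity on $x_l$ gives, for $l\ne i$,
$$\mathbb E[w_i\mid x_l]=\mathbb E[v_i\mid x_l]=-\frac{m(x_l)}{b-1}.$$
Hence $r_i=w_i-\sum_{l\ne i}\mathbb E[w_i\mid x_l]$. The subtracted term is the orthogonal projection of $w_i$ onto sums of centered functions of single companions. Therefore $\mathbb E\langle\theta,r_i\rangle^2\le\theta^\top\Sigma\theta$ for all $\theta$.

Summing the decomposition over $i$ gives $\sum_ir_i=0$. The norm bound follows from $\|v_i\|,\|m\|\le2$. ∎

### A.2. A Lemma on Clipped Feedback

Both upper bounds compare a process with clipped feedback to a linear one.

**Lemma A.1.** *Let $K\ge1$, $1\le D\le T$ and $\eta=1/(C_0D^2\Lambda)$. Let $\Xi$ be a random vector with $\|\Xi\|\le KD$, and define the function $e(s)=\mathbb E(\eta|\langle s,\Xi\rangle|-\frac12)_+$ on $\mathbb R^k$. Suppose random vectors $S_j,N_j$, $1\le j\le n\le T$, satisfy:*

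- *(a) $\|S_j\|\le KT$;*
- *(b) $\mathbb EN_j=0$, and $\mathbb E\exp\langle\theta,N_j\rangle\le\exp(K\|\theta\|^2/\eta)$ whenever $\|\theta\|\le1/(KD)$;*
- *(c) $\|S_j-N_j\|\le KD\sum_{i<j}e(S_i)$.*

*If $C_0$ is large enough in terms of $K$, then for every $j$ and every fixed $z$ with $\|z\|\le KD$,*
$$\Pr(\|S_j\|_\infty>C_0D\Lambda)\le e^{-5\Lambda},\qquad \big|\mathbb E\operatorname{clip}(\eta\langle S_j,z\rangle)\big|\le e^{-5\Lambda}.$$

*Proof.* **Step 1: Tails of $N_j$.** Put $\lambda=1/(8K^3D^2)$ and $a=\lambda/\eta=C_0\Lambda/(8K^3)$. Take $C_0$ large enough that $a\ge1$ and $\eta KD\le\frac14$. Applying (b) to $\theta=\pm\lambda z$ gives
$$\mathbb E\exp\big(a(\eta|\langle N_j,z\rangle|-\tfrac14)\big)\le2e^{-a/8}=:\zeta.$$
So both $\Pr(\eta|\langle N_j,z\rangle|>\frac14)$ and $\mathbb E(\eta|\langle N_j,z\rangle|-\frac14)_+$ are at most $\zeta$.

**Step 2: Comparison.** Define $\bar e$ like $e$, with $\frac14$ in place of $\frac12$. Step 1 gives $\mathbb E\bar e(N_j)\le\zeta$. By Markov's inequality, the event $\mathcal E=\{KD\sum_j\bar e(N_j)\le1\}$ fails with probability at most $KT^2\zeta$.

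If $\|S_i-N_i\|\le1$, then $e(S_i)\le\bar e(N_i)$. By (c) and induction, $\|S_j-N_j\|\le1$ for all $j$ on $\mathcal E$.

**Step 3: Conclusion.** Outside $\mathcal E$, (a) gives $\eta|\langle S_j,z\rangle|\le KT$. Hence
$$\Pr(\eta|\langle S_j,z\rangle|>\tfrac12)\le2K^2T^3\zeta,\qquad \mathbb E(\eta|\langle S_j,z\rangle|-\tfrac12)_+\le2K^2T^3\zeta.$$
Apply the first bound to $KD$ times each coordinate vector. This gives $\Pr(\|S_j\|_\infty>C_0D\Lambda)\le2kK^2T^3\zeta$.

The second bound also applies to $\mathbb Ee(S_j)$, so (b) and (c) give $\|\mathbb ES_j\|\le2K^3T^5\zeta$. Therefore
$$|\mathbb E\operatorname{clip}(\eta\langle S_j,z\rangle)|\le\eta\|z\|\,\|\mathbb ES_j\|+2K^2T^3\zeta\le4K^3T^5\zeta.$$
Since $2kT\le e^\Lambda$, both claims follow for large $C_0$. ∎

### A.3. Proof of Theorem 3.2

Extend the stream to complete the last block, so that its length is at most $3T$. Let $\mathcal F_j$ contain all inputs and randomness through block $j$, with $\mathcal F_{-1}$ trivial. Let $M_j$ be the sum of $m(x)$ over block $j\ge0$. Implied constants in Steps 1–4 are absolute and do not depend on $C_0$.

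**Step 1: Small random variables.** Fix $\theta$ with $\|\theta\|\le b^{-1/2}$, and put $q=b\,\theta^\top\Sigma\theta$. Call a real random variable $Z$ *small* if
$$\mathbb E\cosh(Z/K)\le1+q$$
for an absolute constant $K$. By convexity of $\cosh$, smallness is preserved under bounded multiples, sums of boundedly many terms and conditional expectations. We use two sufficient conditions:

- (i) $|Z|=O(1)$ and $\mathbb EZ^2=O(q)$.
- (ii) $Z$ is a sum of at most $2b$ martingale differences $d_i$, with $|d_i|=O(b^{-1/2})$ and $\sum_i\mathbb Ed_i^2=O(q)$.

Condition (i) suffices because $\cosh z\le1+z^2$ on $[-1,1]$.

For (ii), let $V$ be the sum of the conditional variances. After division by a constant, $|d_i|\le(8b)^{-1/2}$ and $\mathbb EV\le q/4$. In particular $V\le\frac14$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm2Z-4V}\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{\pm Z}\le(\mathbb Ee^{4V})^{1/2}\le(1+8\mathbb EV)^{1/2}\le1+q.$$

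**Step 2: Bias from reusing a block.** Let $z_1,\dots,z_{2b}$ be i.i.d. with law $P$. Let $\beta$ be the conditional mean, given these points, of the remainder $r$ of a fresh input whose companions are a uniform $(b-1)$-subset of them. We claim that $b\langle\theta,\beta\rangle$ is small. The argument pairs a forward and a reverse martingale, following Aden-Ali et al. (2023).

Let $h(x;R)$ be the value of $\langle\theta,r\rangle$ for input $x$ with companions $R$, averaged over the layer's randomness. It is symmetric in $R$, and it sums to zero over the members of any batch. For $b\le s\le2b-1$, let $a_s$ be the average of $h(z_s;R)$ over all $(b-1)$-subsets $R$ of $z_1,\dots,z_{s-1}$. Lemma 3.1 and Jensen's inequality give $|a_s|\le6b^{-1/2}$ and $\mathbb Ea_s^2\le q/b$.

Let $\mathcal G_s$ be generated by the multiset $\{z_1,\dots,z_s\}$ and by $z_{s+1},\dots,z_{2b}$. These $\sigma$-fields decrease in $s$, and $a_s$ is $\mathcal G_{s-1}$-measurable. By exchangeability, $\mathbb E[a_s\mid\mathcal G_s]$ is the average of $h$ over all members of all $b$-subsets of $z_1,\dots,z_s$, which is zero. So $\sum_sa_s$ is small by (ii), read in reverse order.

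Put $\bar a_s=\mathbb E[a_s\mid z_1,\dots,z_{s-1}]$. The sum $\sum_s(a_s-\bar a_s)$ is small by (ii), and hence so is $\sum_s\bar a_s$. Given the multiset of all $2b$ points, each $\bar a_s$ has conditional mean $\langle\theta,\beta\rangle$. This proves the claim.

**Step 3: One block.** Condition on $\mathcal F_{j-2}$. This fixes $S_{j-2}$ and leaves the inputs of blocks $j-1$ and $j$ i.i.d.

At time $t$ in block $j$, write the two candidate contributions as $m(x_t)+w_t$ and $m(x_t)+w_t'$, and put $u_t=w_t-w_t'$. Then $\|u_t\|\le4$. The companion sets are disjoint, so the candidates are independent given $x_t$ alone. Thus $\mathbb E[u_tu_t^\top]=2\Sigma$.

Let $\kappa_t$ be the indicator of releasing the first candidate, minus $\frac12-\tau_t$. The released contribution is
$$m(x_t)+\tfrac12(w_t+w_t')-\tau_tu_t+\kappa_tu_t.$$
Let $\beta$ be the bias from Step 2 for block $j-1$. By Lemma 3.1, given the inputs of block $j-1$, both $w_t$ and $w_t'$ have mean $\bar w=\beta-M_{j-1}/(2b)$. Summing over block $j$ gives
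$$S_j-S_{j-1}=M_j-M_{j-1}+Z_j,$$
where
$$Z_j=\sum_t\Big(\frac{w_t+w_t'}2-\bar w\Big)+2b\beta+\sum_t\kappa_tu_t-\sum_t\tau_tu_t. \tag{3}$$

The inner product of $\theta$ with each term of (3) is small. The first and third terms satisfy (ii), and the second is covered by Step 2. For the fourth, $|\tau_t|\le1/(2\sqrt b)$ gives
$$\Big|\sum_t\tau_t\langle\theta,u_t\rangle\Big|\le\Big(\sum_t\langle\theta,u_t\rangle^2\Big)^{1/2}.$$
The right side is $O(1)$ and has second moment $4q$, so (i) applies.

Put $\xi_j=Z_j-\mathbb E[Z_j\mid\mathcal F_{j-2}]$. Then $\langle\theta,\xi_j\rangle$ is small and centered. Using $e^z\le1+z+2(\cosh z-1)$ and rescaling $\theta$, we obtain an absolute $K_1$ with
$$\mathbb E[e^{\langle\theta,\xi_j\rangle}\mid\mathcal F_{j-2}]\le\exp(K_1b\,\theta^\top\Sigma\theta)\qquad\text{for }\|\theta\|\le\frac1{K_1\sqrt b}. \tag{4}$$

The first three terms of (3) have mean zero. Set $B=4b\eta\Sigma$, and define $e$ as in Lemma A.1 with $\Xi=\sqrt b\,u_t$. The fourth term gives
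$$\mathbb E[Z_j\mid\mathcal F_{j-2}]=-BS_{j-2}+\rho_j,\qquad\|\rho_j\|\le8\sqrt b\;e(S_{j-2}).$$

**Step 4: Solving the recursion.** We have shown that
$$S_j=S_{j-1}-BS_{j-2}+(M_j-M_{j-1})+\xi_j+\rho_j.$$
For large $C_0$, $0\preceq B\preceq\frac14I$. Define $G_{-1}=0$, $G_0=I$ and $G_i=G_{i-1}-BG_{i-2}$. Then
$$S_j=N_j+\sum_{i=1}^jG_{j-i}\rho_i,\qquad N_j=\sum_{i=1}^jG_{j-i}(M_i-M_{i-1}+\xi_i).$$
The $G_i$ are polynomials in $B$. On each eigenspace of $B$, induction gives $0\le G_{i-1}/2\le G_i\le G_{i-1}\le1$ for $i\ge1$. Since $BG_i=G_{i+1}-G_{i+2}$,
$$\sum_{i\ge0}G_iBG_i\preceq\sum_{i\ge0}BG_i\preceq I. \tag{5}$$

Split $N_j$ into three parts: the $M$-terms, the $\xi_i$ with $i$ even, and the $\xi_i$ with $i$ odd.

The first part equals $\sum_{i=0}^jH_iM_i$, where $H_0=-G_{j-1}$ and $H_i=G_{j-i}-G_{j-i-1}$ for $i\ge1$. Monotonicity of $G_0,G_1,\dots$ gives $\sum_iH_i^2\preceq3I$. The summands $m(x_t)$ are independent, centered and bounded by $2$. By Hoeffding's lemma, this part has moment generating function at most $\exp(12b\|\theta\|^2)$.

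For each parity class, $\xi_i$ is $\mathcal F_i$-measurable, so (4) can be applied successively. By (5), for $\|\theta\|\le1/(K_1\sqrt b)$ the moment generating function is at most
$$\exp\Big(K_1b\sum_i\theta^\top G_i\Sigma G_i\theta\Big)\le\exp\Big(\frac{K_1\|\theta\|^2}{4\eta}\Big).$$

Hölder's inequality and $b\le1/\eta$ now give hypothesis (b) of Lemma A.1, with $D=\sqrt b$ and an absolute $K\ge8$. Hypothesis (a) holds because $\|S_j\|\le6T$. Hypothesis (c) follows from $\|G_i\|\le1$ and the bound on $\rho_i$.

**Step 5: Fairness.** Lemma A.1 bounds the running sum at the ends of blocks.

The sum over an initial segment of a block has the same decomposition as in Step 3, with shorter sums and with $2b\beta-M_{j-1}$ multiplied by a number in $[0,1]$. Take $\theta$ to be $b^{-1/2}$ times a coordinate vector, so that $q=O(1)$. Step 3 handles the terms in (3), and Hoeffding's lemma handles the $m$-terms. So each coordinate $Z$ of the segment's sum satisfies $\mathbb E\cosh(Z/(K_2\sqrt b))=O(1)$ for an absolute $K_2$. Hence $|Z|=O(\sqrt b\,\Lambda)$ except with probability $e^{-5\Lambda}$.

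For large $C$, all running sums are therefore at most $L$ in $\ell_\infty$, except with probability $2kTe^{-5\Lambda}\le\delta/2$. Each released contribution has the form $\phi(x_t,y_t)-c_t$ with $c_t\in\mathcal C$, by (1). This proves part 1.

**Step 6: Predictions.** Fix $x_t=x$ in block $j$ and a measurable $f:\mathcal Y\to[0,1]$. Both candidates have law $Q_g(\cdot\mid x)$, so
$$\mathbb Ef(y_t)=\int f\,dQ_g(\cdot\mid x)-\mathbb E\big[\tau_t(f(y)-f(y'))\big].$$
The vector $S_{j-2}$ is independent of $(x_t,y,y',u_t)$. Condition on the latter and apply Lemma A.1 with $z=\sqrt b\,u_t$. The last term is then at most $e^{-5\Lambda}\le\delta/2$ in absolute value. This proves part 2.

For part 3, take $c_t=\phi(x_t,y^\circ(x_t))$ after the switch. The running sum then stays constant, and it overshoots $L$ by at most $2$. A switch before time $t$ does not depend on $x_t$ and has probability at most $\delta/2$ by Step 5. The total variation error is therefore at most $\delta$. ∎

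### A.4. Proof of Theorem 4.1

**Step 1: Forward and backward identities.** For part 1, put $\tilde v_t=v_t$ on the event that all partial sums have norm at most $D$, and $\tilde v_t=0$ otherwise. The partial sums $\tilde S_t$ then always have norm at most $D$.

Fix $W\succeq0$ with $\operatorname{tr}W=1$. Write $\langle a,a'\rangle_W=a^\top Wa'$, with seminorm $|\cdot|_W$. Define
$$F_t=\mathbb E[\tilde S_t\mid x_1,\dots,x_t],\qquad H_t=\mathbb E[\tilde S_t\mid x_{t+1},\dots,x_T].$$
Both have norm at most $D$, and $F_0=H_0=0$. Write $\Delta F_t=F_t-F_{t-1}$, and likewise $\Delta H_t$. The tower property gives
$$\mathbb E\langle F_{t-1},\Delta F_t\rangle_W=\mathbb E\langle F_{t-1},\tilde v_t\rangle_W,\qquad \mathbb E\langle H_t,\Delta H_t\rangle_W=\mathbb E\langle H_t,\tilde v_t\rangle_W.$$
Expanding squares and telescoping,
$$\sum_t\mathbb E|\Delta F_t|_W^2=\mathbb E|F_T|_W^2-2\sum_t\mathbb E\langle F_{t-1},\tilde v_t\rangle_W,$$
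$$\sum_t\mathbb E|\Delta H_t|_W^2=2\sum_t\mathbb E\langle H_t,\tilde v_t\rangle_W-|H_T|_W^2.$$

**Step 2: Necessity.** Put $\tilde m(x)=\mathbb E[\tilde v_J\mid x_J=x]$, $\tilde w=\tilde v_J-\tilde m(x_J)$ and $\mu=\mathbb E\tilde v_J$. Then $\|\mu\|\le D/T$. Independence of the inputs gives
$$\mathbb E[\Delta F_t\mid x_t]=\mathbb E[\tilde S_t\mid x_t]-\mathbb E\tilde S_{t-1},\qquad \mathbb E[\Delta H_t\mid x_t]=\mathbb E\tilde S_t-\mathbb E[\tilde S_{t-1}\mid x_t].$$
Adding these and averaging over $t$ yields $\mathbb E[\Delta F_J+\Delta H_J\mid x_J]=\tilde m(x_J)+\mu$. A variance is at most a second moment, so Jensen's inequality and Step 1 give
$$\mathbb E|\tilde m(x_J)-\mu|_W^2\le4\,\mathbb E\langle H_J-F_{J-1},\tilde v_J\rangle_W+\frac{2D^2}T.$$
The vector $H_J-F_{J-1}$ is independent of $x_J$ and has norm at most $2D$. The expectation on the right is therefore at most $2D\,\mathbb E\|W\tilde w\|+2D^2/T$.

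Also, $\mathbb E|\tilde w|_W^2=\mathbb E\langle\tilde v_J,\tilde w\rangle_W\le2D\,\mathbb E\|W\tilde w\|$ and $|\mu|_W^2\le D^2/T$. Adding the three orthogonal components of $\tilde v_J$,
$$\mathbb E|\tilde v_J|_W^2\le10D\,\mathbb E\|W\tilde w\|+11D^2/T.$$

The laws of $(x_J,\tilde v_J)$ and $(x,v)$ have the same first marginal and are within total variation $2\delta$. Couple them so that the inputs agree and the vectors differ with probability at most $2\delta$. Then
$$\mathbb E|v|_W^2\le\mathbb E|\tilde v_J|_W^2+8\delta,\qquad\mathbb E\|W\tilde w\|\le\mathbb E\|Ww\|+16\delta.$$
Since $\delta\le1/T$ and $D\ge1$, we get $\mathbb E|v|_W^2\le10D\,\mathbb E\|Ww\|+179D^2/T$. So (2) holds with $14D$.

**Step 3: A feedback signal.** For part 2, let $D=\mathsf D_T(Q)$ and $V=\mathbb E[vv^\top]$. Consider the matrices $\mathbb E[wY^\top]$, where $Y=Y(x,y)$ ranges over measurable vectors with $\|Y\|\le D$. They form a convex set, which is compact by weak compactness in $L^2$.

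For symmetric $W$, the maximum of $\operatorname{tr}(W\,\mathbb E[wY^\top])$ over this set is $D\,\mathbb E\|Ww\|$. By (2) and the minimax theorem over $\{W\succeq0,\ \operatorname{tr}W=1\}$, a single $Y$ satisfies
$$\theta^\top\mathbb E[wY^\top]\theta\ge\theta^\top V\theta-\frac{D^2}T\|\theta\|^2\qquad\text{for all }\theta. \tag{6}$$

**Step 4: Sufficiency.** Put $\eta=1/(C_0D^2\Lambda)$, $\alpha=4\eta D^2/T$ and $X_0=0$. At time $t$, draw $y,y'$ independently from $Q(\cdot\mid x_t)$, and set $\Xi=Y(x_t,y)-Y(x_t,y')$. Release $y$ with probability $\frac12-\operatorname{clip}(\eta\langle X_{t-1},\Xi\rangle)$, and $y'$ otherwise. Update $X_t=(1-\alpha)X_{t-1}+v_t$.

Let $\xi_t$ be $v_t$ minus its conditional mean given the past. Then
$$X_t=(I-\eta A)X_{t-1}+\xi_t+\rho_t,\qquad A=2\,\mathbb E[wY^\top]+\frac{4D^2}TI,\qquad\|\rho_t\|\le4e(X_{t-1}).$$
Set $\Gamma=V+(D^2/T)I$. By (6), $\theta^\top A\theta\ge2\theta^\top\Gamma\theta$. By Cauchy–Schwarz, $\|A^\top\theta\|\le6D(\theta^\top\Gamma\theta)^{1/2}$. Once $12\eta D^2\le1$, it follows that
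$$\|(I-\eta A)^\top\theta\|^2\le\|\theta\|^2-\eta\,\theta^\top\Gamma\theta. \tag{7}$$

The vector $\xi_t$ has norm at most $4$ and conditional covariance at most $2V$. Its conditional moment generating function is thus at most $\exp(2\theta^\top\Gamma\theta)$ for $\|\theta\|\le\frac14$. Put $N_t=\sum_{s\le t}(I-\eta A)^{t-s}\xi_s$. Conditioning successively and telescoping (7) gives
$$\mathbb Ee^{\langle\theta,N_t\rangle}\le e^{2\|\theta\|^2/\eta}\qquad\text{for }\|\theta\|\le\tfrac14.$$
Also $\|X_t\|\le2T$, and $\|I-\eta A\|\le1$ by (7). So Lemma A.1 applies to $X_t$ with $K=4$.

Finally, $\sum_{s\le t}v_s=X_t+\alpha\sum_{s<t}X_s$ and $\alpha T\le1$. All these sums are therefore at most $2C_0D\Lambda$ in $\ell_\infty$, except with probability $\delta/2$. The conditional law of $y_t$ is within $\delta/2$ of $Q(\cdot\mid x)$, by the argument in Step 6 of Appendix A.3. ∎

### A.5. Proof of Corollary 4.2

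Treat $(y,c)$ as the prediction and $\psi=(\phi-c)/2$ as the statistic. Let $Q$ be the conditional law of $(y_J,c_J)$ given $x_J$ under the offline rule. Then $\|\mathbb E\psi\|\le D/(2T)$, and the centered partial sums of $\psi$ have norm at most $D$.

Part 1 of Theorem 4.1 gives $\mathsf D_T(Q)\le14D$. Part 2 gives a streaming rule whose centered sums are $O(D\Lambda)$, and restoring the mean adds at most $D/2$. The neutral fallback is handled as in Step 6 of Appendix A.3. ∎

### A.6. Proof of Theorem 5.1

The argument is a drift calculation in the spirit of Berry and Gallager (2002). Put $\lambda=64\sqrt{\log T/b}\le1$, $S_t=\sum_{s\le t}y_s$ and $u_t=y_t-x_t$.

Under the batch layer, $y_i-x_i=-\bar x$. Hoeffding's inequality and the total variation bound give
$$\Pr(|u_t|>\lambda/64)\le2T^{-2}+T^{-1}\le2/T.$$
By Taylor's theorem and $\cosh(a+z)\ge e^{-|z|}\cosh a$,
$$\cosh(\lambda S_t)-\cosh(\lambda S_{t-1})-\lambda x_t\sinh(\lambda S_{t-1})\ge\cosh(\lambda S_{t-1})\Big(\frac{\lambda^2y_t^2}{2e}-\lambda|u_t|\Big).$$
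If $|u_t|\le\lambda/64$, then $|y_t|\ge31/64$ and the right side is at least $\lambda^2/40$. In all cases it is at least $-2e^{\lambda L}$.

The term containing $x_t$ has mean zero, since $S_{t-1}$ is independent of $x_t$. Taking expectations and summing over $t$,
$$e^{\lambda L}\ge(T-2)\lambda^2/40-4e^{\lambda L}.$$
Hence $e^{\lambda L}\ge(T-2)\lambda^2/200\ge T/b\ge\sqrt T$. This gives $L\ge\log T/(2\lambda)=\sqrt{b\log T}/128$. ∎

### A.7. Proof of Theorem 5.2

**Step 1: The population.** Let $N=k^4$ and $s=\lfloor k/(11\log k)\rfloor$. We choose $u_1,\dots,u_N\in\{\pm1\}^k$ so that every signed sum over $s$ distinct indices has squared norm at most $4sk$.

Uniformly random vectors have this property with positive probability. Indeed, a sum $Z$ of $s$ independent signs satisfies $\mathbb Ee^{Z^2/(4s)}\le\sqrt2$. So a fixed signed sum fails with probability at most $(\sqrt2/e)^k\le e^{-k/2}$, and there are at most $(2N)^s\le e^{5k/11}$ signed sums.

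An input is a uniform type $(i,\sigma)\in\{1,\dots,N\}\times\{\pm1\}$, with attribute vector $a=\sigma u_i$. Let $y\in\{0,1\}$, $\phi=ya/\sqrt k$ and $\mathcal C=\{0\}$. The constraint asks that every attribute be balanced among accepted inputs. Write $S$ for the running sum of accepted attribute vectors.

**Step 2: The offline rule.** Cut the stream into segments of length $k^2$. In each segment, accept one pair of opposite types if such a pair exists. Then $\|S\|_\infty\le1$ at all times, so the rule is $L$-fair.

The events that two given positions hold opposite types are pairwise independent. Their expected number in a segment is $\binom{k^2}2/(2N)\ge\frac15$. By the second moment method, a segment contains a pair with probability at least $\frac16$. The rule thus accepts at least $T/(3k^2)$ inputs in expectation.

**Step 3: Streaming rules.** Suppose a streaming rule always keeps $\|S\|_\infty\le\ell:=\sqrt s/9$. Call a type *helpful* at state $S$ if $\langle S,a\rangle\le-k/4$. Distinct helpful types have distinct indices $i$. If there were $s$ of them, Step 1 would give
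$$sk/4\le\|S\|\cdot2\sqrt{sk}\le2sk/9,$$
which is false. Each arrival is independent of the current state, so the expected number of helpful arrivals is at most $Ts/(2N)$.

An acceptance changes $\|S\|^2$ by $k+2\langle S,a\rangle$. This change exceeds $k/2$ for an unhelpful input and is always at least $-2k\ell$. Since $\|S\|^2\le k\ell^2$ at the end, the number of unhelpful acceptances is at most $2\ell^2$ plus $4\ell$ times the number of helpful ones. The expected total is therefore at most
$$2\ell^2+(4\ell+1)\frac{Ts}{2N}\le k+Tk^{-5/2}\le2Tk^{-5/2}.$$
As $\ell\ge c_0\sqrt{k/\log k}$ for an absolute $c_0>0$, the theorem follows. ∎
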